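\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Ec{\mathcal E}
\def\Nc{\mathcal N}
\def\Rc{\mathcal R}
\def\Sc{\mathcal S}
\def\Uc{\mathcal U}
\def\Wc{\mathcal W}
\def\eps{\varepsilon}
\def\TV{\mathrm{TV}}
\def\dist{\mathrm{dist}}

\title{Sharp constants for Gaussian-smoothed Wasserstein distances in high dimension under moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fix $1\le p<q$ and $\sigma,m>0$. We consider the estimation, from $N$ independent observations, of a probability measure on $\R^d$ whose $q$-th moment is at most $m$. The loss is the $p$-th power of the Gaussian-smoothed $p$-Wasserstein distance with noise level $\sigma$. When $N$ and $d$ both tend to infinity, at any relative speed, we prove that the minimax risk is asymptotically equal to
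\[
\frac{p^p(q-p)^{q-p}}{q^q}\;m\,N^{-\frac p{q+d}}\Big(\sigma^2d\,\big(N^{\frac2{q+d}}-1\big)\Big)^{-\frac{q-p}2}.
\]
In particular, the best rate valid in all dimensions at once is $(\log N)^{-(q-p)/2}$. The empirical measure asymptotically loses at most a factor $2^p$, and exactly $2^{p/2}$ if $p\le2$ and $d/\log N\to\infty$. For the Zygmund classes $L^p(\log L)^\alpha$ we find the exact asymptotics of the minimax risk as $N\to\infty$, uniformly in $d\ge1$. For these classes and fixed $d$, we also obtain the sharp constants for the classical Wasserstein distance.
\end{abstract}

\section{Introduction}

\emph{Background and motivation.} Let $X_1,\dots,X_N$ be independent with law $\mu$ on $\R^d$, and put $\mu_N=\frac1N\sum_k\delta_{X_k}$. Write $\Wc_p$ for the Wasserstein distance of order $p\ge1$ associated with the Euclidean norm, and $M_q(\mu)=(\int|x|^q\,d\mu)^{1/q}$. If $q>p$ is fixed and $d$ is large, the worst-case order of $\E[\Wc_p^p(\mu_N,\mu)]$ under a bound on $M_q(\mu)$ is $N^{-p/d}$, see \cite{FG}. For minimax lower bounds in Wasserstein distance, see \cite{SP}.

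\vspace{2mm}
\noindent\emph{Gaussian smoothing.} A well-studied remedy for this slow rate \cite{GG,GGNP,NGK} is to use
\[
\Wc_p^{(\sigma)}(\mu,\nu)\ =\ \Wc_p(\mu*\Nc_\sigma,\nu*\Nc_\sigma),
\]
where $\Nc_\sigma$ is the centered Gaussian law with covariance $\sigma^2I_d$. We ask how much this gains in high dimension when only a fixed moment is controlled. To this end, set
\begin{equation}\label{risks}
\Ec_{N,d}=\sup_{M_q^q(\mu)\le m}\E\big[\Wc_p^{(\sigma)}(\mu_N,\mu)^p\big],\qquad
\Rc_{N,d}=\inf_{\hat\mu_N}\ \sup_{M_q^q(\mu)\le m}\E\big[\Wc_p^{(\sigma)}(\hat\mu_N,\mu)^p\big].
\end{equation}
The infimum runs over all estimators, that is, measurable maps from samples to probability measures with finite $p$-th moment. The parameters $p,q,m,\sigma$ are always fixed, and $a\sim b$ means $a/b\to1$.

\vspace{2mm}
\noindent\emph{Existing literature on rates under moment conditions.} For sub-Gaussian laws and $p=1$, a bound $e^{O(d)}N^{-1/2}$ was obtained in \cite{GGNP}; the case $p=2$ is studied there and in \cite{BJPR}. Zhang, Cheng and Reeves \cite{ZCR} proved that $\Ec_{N,d}=O(N^{-1/2})$ if $q>2p+d$. Cosso, Martini and Perelli \cite[Theorem 2.5]{CMP} covered every $q>p$: in fixed dimension,
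\begin{equation}\label{cmp}
\Ec_{N,d}=O(N^{-a})\qquad\text{whenever }a<\frac{q-p}{q+d}\text{ and }a\le\frac12.
\end{equation}
Yang and Zhang \cite{YZ} later reached the endpoint $(q-p)/(q+d)$ for $q<2p+d$, in probability, and also in expectation if $q\ge2p$. The lower bound $N^{-1/2-\eps}$ of \cite[Theorem 2.10]{CMP} shows that the exponent $1/2$ cannot be raised. For fixed $q$ and large $d$, however, it is far from \eqref{cmp}. These results also leave open what happens when $d$ grows with $N$.

\vspace{2mm}
\noindent\emph{Main contribution and methodology.} Let
\[
\kappa\ =\ \max_{s\ge1}\frac{(s-1)^p}{s^q}\ =\ \frac{p^p(q-p)^{q-p}}{q^q}.
\]
Theorem \ref{T:main} states that, as $\min(N,d)\to\infty$,
\begin{equation}\label{main}
\Rc_{N,d}\ \sim\ \kappa\,m\,N^{-\frac p{q+d}}\Big(\sigma^2d\,\big(N^{\frac2{q+d}}-1\big)\Big)^{-\frac{q-p}2},
\end{equation}
and that $\Ec_{N,d}$ has the same order. Thus, in every sufficiently large fixed dimension, the exponent in \eqref{cmp} can be raised to $q/(q+d)$, and no estimator goes further. At the other extreme, the best bound that does not involve $d$ at all is asymptotically $\kappa m(2\sigma^2\log N)^{-(q-p)/2}$.

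The estimator attaining \eqref{main} shrinks each large observation and adds noise to it, until its signal-to-noise ratio is so low that the sample suffices to approximate the output of the corresponding Gaussian channel. The approximation step is the soft covering principle of information theory \cite{Wyner,HV,YC}. We derive the form we need from the Marcinkiewicz--Zygmund argument of \cite{CMP}, with exponent close to $1$ and with a Gaussian weight, as in \cite{GGNP}, in place of the Carlson-type inequality. A multiscale argument and Gaussian concentration then turn total variation into transport cost with the correct dependence on $d$.

\vspace{2mm}
\noindent\emph{Optimality of the constants.} For the lower bound we spread a small mass over many random atoms, most of which are not observed. Any estimate puts very little mass in certain cones around the unobserved atoms, and the risk is bounded below by the cost of leaving these cones. The cones are those of Shannon's analysis of the Gaussian channel \cite{Shannon}; channel codes were used in \cite{GGNP} for a lower bound on entropy estimation. A second example shows that the empirical measure is not asymptotically minimax when $d/\log N\to\infty$. For $p\le2$ it then loses exactly the factor $2^{p/2}$ (Theorem \ref{T:emp}). We do not determine this factor when $p>2$ or $d=O(\log N)$, and \eqref{main} makes no claim about small dimensions.

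\vspace{2mm}
\noindent\emph{Critical moments and the classical distance.} If $\int|x|^p(\log(1+|x|))^\alpha d\mu\le m$, then \cite[Corollary 3.5]{CMP} gives $\E[\Wc_p^p(\mu_N,\mu)]=O((\log N)^{-\alpha})$, with a constant that grows with $d$. We show that this order is optimal. In every fixed dimension the sharp constant is $2mp^\alpha$ for the empirical measure and $mp^\alpha$ for the best estimator (Corollary \ref{C:classical}). For the smoothed distance, Theorem \ref{T:Zyg} gives the minimax risk uniformly in $d$.

\vspace{2mm}
\noindent\emph{Organization.} Section 2 deals with moments of order $q>p$: first the upper bound, then the lower bound, and finally the empirical measure. Section 3 is devoted to the Zygmund classes.

\section{Gaussian-smoothed Wasserstein distance}

Dividing the observations by $\sigma$ replaces $m$ by $m\sigma^{-q}$ and divides the risks by $\sigma^p$. We therefore take $\sigma=1$ in the proofs. Both risks in \eqref{risks} are non-decreasing in $d$, as one sees by embedding $\R^d$ in $\R^{d+1}$ and projecting back.

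We fix $\eps\in(0,1/4)$, to be sent to $0$ at the end. Constants $C$ may depend on fixed parameters, including $\eps$, but not on the sample size, the dimension, the radii or the measures. We denote by $Z$ a standard Gaussian vector, by $\varphi$ its density, and by $A^{(r)}$ the closed $r$-neighborhood of a set $A$. The total variation distance $\TV(\nu,\nu')$ is the mass of $(\nu-\nu')_+$.

We use $\Wc_p$ also for finite measures of equal mass. Adding couplings gives
\begin{equation}\label{add}
\Wc_p^p\Big(\sum_j\nu_j,\sum_j\nu_j'\Big)\le\sum_j\Wc_p^p(\nu_j,\nu_j'),\qquad
\Wc_p(\nu,\nu')\le\Wc_p\big((\nu-\nu')_+,(\nu-\nu')_-\big).
\end{equation}
We also recall the elementary bound \cite[Lemma 2.11]{CMP}
\begin{equation}\label{nbhd}
\Wc_p^p(\nu,\nu')\ \ge\ r^p\big(\nu(A)-\nu'(A^{(r)})\big).
\end{equation}
Finally, put
\[
\beta=\frac1{1-\eps},\qquad\Lambda(r)=\Big(1+\frac{r^2}d\Big)^{1/2},\qquad V(r)=\Big(1+\frac{\beta r^2}d\Big)^{d/2}.
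\]
Then $r/\Lambda(r)$ is increasing, $\min(r,\sqrt d)\le\sqrt2\,r/\Lambda(r)$, and
\begin{equation}\label{slack}
V((1-\eps)r)\ =\ \Lambda(r)^d\Big(1-\frac{\eps r^2}{d\Lambda(r)^2}\Big)^{d/2}\ \le\ \Lambda(r)^d\exp\Big(-\frac{\eps r^2}{2\Lambda(r)^2}\Big).
\end{equation}

\begin{Lemma}[Soft covering]\label{L:TV}
If $\mu$ is supported in $\{|x|\le r\}$, then for every $n\ge1$
\[
\E\big[\TV(\mu_n*\Nc_1,\mu*\Nc_1)\big]\ \le\ C\,\big(V(r)/n\big)^\eps.
\]
\end{Lemma}
\begin{proof}
For centered i.i.d.\ variables $\xi_k$ and $1<\beta\le2$, the Marcinkiewicz--Zygmund inequality gives $\|n^{-1}\sum_k\xi_k\|_{L^\beta}\le Cn^{-(1-1/\beta)}\|\xi_1\|_{L^\beta}$, see \cite[Lemma 2.4]{CMP}. Here $1-1/\beta=\eps$. Let $X$ have law $\mu$, let $u=r^2/d$, and let $\psi$ be the centered Gaussian density with covariance $(1+u)I_d$. We apply the inequality to the two densities at each point, and then use H\"older's inequality. The expectation in the statement is thus at most
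\[
Cn^{-\eps}\int\E[\varphi(y-X)^\beta]^{1/\beta}dy\ \le\ Cn^{-\eps}\Big(\E\int\varphi(y-X)^\beta\psi(y)^{1-\beta}dy\Big)^{1/\beta}.
\]
For $|x|\le r$, completing the square yields
\[
\int\varphi(y-x)^\beta\psi(y)^{1-\beta}dy\ =\ \frac{(1+u)^{\beta d/2}}{(1+\beta u)^{d/2}}\exp\Big(\frac{\beta(\beta-1)|x|^2}{2(1+\beta u)}\Big)\ \le\ V(r)^{\beta-1},
\]
because $|x|^2\le du$ and $\frac{(\beta-1)u}{1+\beta u}\le\log\frac{1+\beta u}{1+u}$.
\end{proof}

\noindent The usual bound of $\Wc_p^p$ by a total variation distance with weight $|x|^p$ loses a factor $d^{p/2}$ for Gaussian mixtures. The next lemma avoids this loss.

\begin{Lemma}\label{L:conc}
Suppose that each of $\nu,\nu'$ is the law of a random vector lying almost surely within distance $r$ of a standard Gaussian vector. Let $\eta_\pm=(\nu-\nu')_\pm$ and $\delta=\TV(\nu,\nu')$. Then
\[
\Wc_p^p(\eta_+,\eta_-)\ \le\ C(1+r)^p\,\delta^{1/2}.
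\]
\end{Lemma}
\begin{proof}
Assume $\delta>0$. Let $f,g$ be bounded continuous functions with $f(x)-g(y)\le|x-y|^p$. Let $F$ and $G$ be the quantile functions of $f$ under $\eta_+/\delta$ and of $g$ under $\eta_-/\delta$. For $u\in(0,1)$, the sets $A=\{f\ge F(u)\}$ and $B=\{g\le G(u)\}$ satisfy
\[
\Nc_1(A^{(r)})\ge\nu(A)\ge\delta(1-u),\qquad\Nc_1(B^{(r)})\ge\nu'(B)\ge\delta u.
\]
By Gaussian concentration \cite{Maurey}, any two Borel sets $S,S'$ obey $\Nc_1(S)\Nc_1(S')\le e^{-\dist(S,S')^2/4}$. Hence
\[
F(u)-G(u)\ \le\ \dist(A,B)^p\ \le\ \Big(2r+2\sqrt{-\log(\delta^2u(1-u))}\Big)^p.
\]
Integrating in $u$ gives $\int f\,d\eta_+-\int g\,d\eta_-\le C\delta(1+r+\sqrt{\log(1/\delta)})^p$. We conclude by Kantorovich duality.
\end{proof}

\noindent We now combine the two lemmas over several noise levels, which play the role of the dyadic partitions of \cite{FG}.

\begin{Lemma}\label{L:ball}
There is $d_0=d_0(p,\eps)$ such that, if $d\ge d_0$, $r\ge1$ and $\mu$ is supported in $\{|x|\le r\}$, then for every $n\ge1$
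\[
\E\big[\Wc_p^{(1)}(\mu_n,\mu)^p\big]\ \le\ C\Big(\frac r{\Lambda(r)}\Big)^p\Big(\frac{V(r)}n\Big)^{\eps/2}.
\]
\end{Lemma}
\begin{proof}
Let $\eta^k=(\mu_n-\mu)*\Nc_{2^k}$, let $\delta_k\le1$ be the mass of $\eta^k_+$, and let $a_k=\Wc_p(\eta^k_+,\eta^k_-)$. Convolution with $\Nc_{2^k\sqrt3}$ moves each of $\eta^k_\pm$ by at most $C2^k\sqrt d\,\delta_k^{1/p}$ in $\Wc_p$. The difference of the two resulting measures is $\eta^{k+1}$. Therefore, by \eqref{add},
\[
\Wc_p^{(1)}(\mu_n,\mu)\le a_0,\qquad a_k\le C2^k\sqrt d\,\delta_k^{1/p}+a_{k+1}.
\]
Let $K$ be the least non-negative integer with $2^K\sqrt d\ge r$, and let $\ell=\min(r,\sqrt d)\ge1$. Then $r\le2^K\ell$, and $\ell=\sqrt d$ if $K\ge1$. After rescaling, Lemma \ref{L:conc} gives $a_K\le C(2^K+r)\delta_K^{1/(2p)}$. By the inequalities of Minkowski and Jensen,
\[
\|a_0\|_{L^p}\ \le\ C\ell\sum_{k=0}^K2^k\,\E[\delta_k]^{1/(2p)}.
\]
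Since $(1+u/4)/(1+u)\le5/8$ for $u\ge1$, we have $V(2^{-k}r)\le(5/8)^{kd/2}V(r)$ for $k\le K$. Lemma \ref{L:TV}, rescaled, then gives $\E[\delta_k]\le C(5/8)^{\eps kd/2}(V(r)/n)^\eps$. It suffices to choose $d_0$ with $(5/8)^{\eps d_0/(4p)}\le1/4$.
\end{proof}

We can now define the estimator. Choose radii $1\le r_0<\dots<r_J$ and levels $t_j\in[1,r_j]$, with $t_0=r_0$. Partition $\R^d$ into
\[
S_0=\{|x|\le r_0\}\cup\{|x|>r_J\},\qquad S_j=\{r_{j-1}<|x|\le r_j\},\quad1\le j\le J.
\]
Write $\bar x=x\mathbf 1_{\{|x|\le r_J\}}$. For $x\in S_j$, let $Q(x,\cdot)$ be the law of
\[
Y_x\ =\ b_j\Big(\frac{t_j}{r_j}\,\bar x+Z\Big),\qquad\text{where}\quad b_j=\frac{d+t_jr_j}{d+t_j^2}\in\Big[1,\frac{r_j}{t_j}\Big].
\]
The factor $b_j$ minimizes the mean square distance between $Y_x$ and $x+Z$ when $|x|=r_j$. Since $b_j\ge1$, the measure $\mu_NQ=\frac1N\sum_kQ(X_k,\cdot)$ equals $\hat\mu_N*\Nc_1$ for a mixture $\hat\mu_N$ of possibly degenerate Gaussian laws. This $\hat\mu_N$ is our estimator.

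\begin{Lemma}\label{L:est}
Let $d\ge d_0$, $M_p(\mu)<\infty$ and $w_j=\mu(S_j)$. Put
\begin{align*}
B&=\sum_jw_j\Big(\frac{r_j-t_j}{\Lambda(t_j)}\Big)^p+\int_{|x|>r_J}|x|^p\,d\mu,\\
\Sigma&=\sum_jw_j^{1-\eps/2}\Big(\frac{r_j}{\Lambda(t_j)}\Big)^p\Big(\frac{V(t_j)}N\Big)^{\eps/2}+\sum_jr_j^p\sqrt{\frac{w_j}N}.
\end{align*}
Then, with $c_d=1+C/\sqrt d$,
\[
\big\|\Wc_p^{(1)}(\hat\mu_N,\mu)\big\|_{L^p}\le c_dB^{1/p}+C\Sigma^{1/p},\qquad
\big\|\Wc_p^{(1)}(\mu_N,\mu)\big\|_{L^p}\le2c_dB^{1/p}+C\Sigma^{1/p}.
\]
\end{Lemma}
\begin{proof}
If $|x|>r_J$, then $x+Z-Y_x=x$. For every other $x\in S_j$,
\[
x+Z-Y_x\ =\ \frac{r_j-t_j}{d+t_j^2}\Big(\frac d{r_j}\,x-t_jZ\Big).
\]
The norm of the vector in parentheses is a $t_j$-Lipschitz function of $Z$, with second moment at most $d(d+t_j^2)$. By Gaussian concentration, its $L^p$ norm is at most $\sqrt{d(d+t_j^2)}+Ct_j$. Hence
\[
\|x+Z-Y_x\|_{L^p}\ \le\ c_d\,\frac{r_j-t_j}{\Lambda(t_j)}.
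\]
It follows that $\Wc_p^p(\mu*\Nc_1,\mu Q)$ and $\E[\Wc_p^p(\mu_N*\Nc_1,\mu_NQ)]$ are both at most $c_d^pB$. It also follows that $\Wc_p(Q(x,\cdot),\Nc_1)\le Cr_j$ on $S_j$.

It remains to prove that $\E[\Wc_p^p(\mu_NQ,\mu Q)]\le C\Sigma$. Discard the indices with $w_j=0$. Let $N_j$ be the number of observations in $S_j$, let $\mu^j=\mu(\cdot\,|S_j)$, and let $\tilde\nu=\sum_j\frac{N_j}N\mu^jQ$. Conditionally on the counts, apply Lemma \ref{L:ball} to the image of $\mu^j$ under $x\mapsto t_j\bar x/r_j$, and dilate by $b_j\le r_j/t_j$. By \eqref{add},
\[
\E\big[\Wc_p^p(\mu_NQ,\tilde\nu)\big]\ \le\ C\sum_j\E\Big[\Big(\frac{N_j}N\Big)^{1-\eps/2}\Big]\Big(\frac{r_j}{\Lambda(t_j)}\Big)^p\Big(\frac{V(t_j)}N\Big)^{\eps/2}.
\]
By Jensen's inequality this is at most $C$ times the first sum in $\Sigma$. To couple $\tilde\nu$ and $\mu Q$, keep $\sum_j\min(N_j/N,w_j)\mu^jQ$ in place and transport the remainder through a multiple of $\Nc_1$. The cost is at most $C\sum_jr_j^p|N_j/N-w_j|$, whose mean is at most $C$ times the second sum.
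\end{proof}

\begin{Theorem}\label{T:main}
Let $1\le p<q$ and $m,\sigma>0$. As $\min(N,d)\to\infty$,
\[
\Rc_{N,d}\ \sim\ \kappa\,m\,N^{-\frac p{q+d}}\Big(\sigma^2d\,\big(N^{\frac2{q+d}}-1\big)\Big)^{-\frac{q-p}2},
\]
and $\Rc_{N,d}\le\Ec_{N,d}\le(2^p+o(1))\Rc_{N,d}$.
\end{Theorem}

\begin{Remark}[On the two extreme regimes]
For $N,d\to\infty$, the theorem gives
\[
\Rc_{N,d}\ \sim\ \kappa\,m\times
\begin{cases}
(\sigma^2d)^{-(q-p)/2}\,N^{-q/(q+d)},&\text{if }d/\log N\to0,\\
(2\sigma^2\log N)^{-(q-p)/2},&\text{if }d/\log N\to\infty.
\end{cases}
\]
Since the limit is joint, $\Ec_{N,d}$ and $\Rc_{N,d}$ have exact order $N^{-q/(q+d)}$ in every sufficiently large fixed dimension.
\end{Remark}

\noindent The proof uses the quantities
\begin{equation}\label{param}
\lambda=N^{\frac1{q+d}},\qquad\tau=\sqrt{d(\lambda^2-1)},\qquad H=\frac{\tau^2}{\lambda^2},\qquad\rho=\lambda^{-p}\tau^{p-q}=\lambda^{-q}H^{\frac{p-q}2}.
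\end{equation}
The claim is that $\Rc_{N,d}\sim\kappa m\rho$. Note that $\Lambda(\tau)=\lambda$. Moreover $H=d(1-\lambda^{-2})$, so
\begin{equation}\label{H}
C^{-1}\min(d,\log N)\ \le\ H\ \le\ \min(d,2\log N).
\end{equation}
In particular, when $\min(N,d)\to\infty$, we have $H\to\infty$, $\tau\to\infty$, $\tau=N^{o(1)}$ and $\rho=N^{-o(1)}$.

\begin{proof}[Proof (Theorem \ref{T:main}, upper bounds)]
Take $\eps$ so small that $q(1-\eps/2)>p$, and let $t=(1-\eps)\tau$. As radii, take all the numbers $t(1+\eps)^i$, $i\in\mathbb Z$, that lie in $[\sqrt H/2,N^{1/(4p)}]$. For large $N$ and $d$ these include $t$, and $1\le r_0\le\sqrt H$. Put $t_j=\min(r_j,t)$.

The integral in $B$ is at most $mr_J^{p-q}$, and the second sum in $\Sigma$ is at most $CN^{-1/4}$. Both are $o(\rho)$. Only the radii $r_j>t$ contribute to the sum in $B$. For these,
\[
(r_j-t)^p\le\kappa\,t^{p-q}r_j^q,\qquad\Lambda(t)\ge(1-\eps)\lambda,\qquad\sum_{j\ge1}w_jr_j^q\le(1+\eps)^qm.
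\]
Consequently, uniformly in $\mu$,
\begin{equation}\label{B}
B\ \le\ \Big(\frac{1+\eps}{1-\eps}\Big)^q\kappa m\rho+o(\rho).
\end{equation}

For the first sum in $\Sigma$, write $s_j=r_j/t$. By Markov's inequality for $j\ge1$, and by $r_0\le\sqrt H$ for $j=0$, we have $w_j\le CH^{q/2}r_j^{-q}\le C\lambda^{-q}s_j^{-q}$. Moreover
\[
\frac{r_j}{\Lambda(t_j)}\le\max(1,s_j)\sqrt H,\qquad\frac{V(t)}N\le\lambda^{-q}e^{-\eps H/2},
\]
the latter by \eqref{slack}. For $r\ge\sqrt H/2$ we have $r(\log V)'(r)=\beta r^2/(1+\beta r^2/d)\ge H/5$. Hence $V(r_j)\le s_j^{H/5}V(t)$ when $s_j<1$. The first sum in $\Sigma$ is therefore at most
\[
C\lambda^{-q}H^{p/2}e^{-\eps^2H/4}\Big(\sum_{s_j\ge1}s_j^{\,p-q(1-\eps/2)}+\sum_{s_j<1}s_j^{\,\eps H/10-q}\Big).
\]
Both geometric sums are bounded for large $H$. Thus, uniformly in $\mu$,
\begin{equation}\label{Sigma}
\Sigma=o(\rho).
\end{equation}
Lemma \ref{L:est}, followed by $\eps\to0$, gives $\limsup\Rc_{N,d}/\rho\le\kappa m$ and $\limsup\Ec_{N,d}/\rho\le2^p\kappa m$.
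\end{proof}

\noindent We state the matching lower bound in a form that also covers $q=p$, which is needed in Section 3.

\begin{Proposition}\label{P:lower}
Fix $q\ge p$ and $s>1+4\eps$, and define $\lambda,\tau,H$ by \eqref{param}. Along a sequence with $\min(N,d)\to\infty$, let $w\in(0,1)$ satisfy $w\lambda^q\to0$ and $w\lambda^q\ge H^{-C}$. Put
\[
D\ =\ \frac{s-1-4\eps}{1+\eps}\cdot\frac\tau\lambda.
\]
Then, for every estimator $\hat\nu$, there is a measure $\mu=(1-w)\delta_0+w\mu'$, with $\mu'$ a probability measure on $\{|x|\le(1+\eps)s\tau\}$, such that
\[
\E\big[\Wc_p^p(\hat\nu,\mu*\Nc_1)\big]\ \ge\ (1-o(1))\,wD^p.
\]
The term $o(1)$ does not depend on $\hat\nu$.
\end{Proposition}
\begin{proof}
The argument has four steps.

\vspace{2mm}
\noindent\textsc{Step I.} \emph{A random measure.} Let $K=\lceil\lambda^d\rceil$. Put $\xi_0=0$ and $\xi_i=T_iU_i$ for $1\le i\le K$. Here $T_i$ is uniform on $[s\tau,(1+\eps)s\tau]$, $U_i$ is uniform on the unit sphere, and all these variables are independent. Define
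\[
\mu=(1-w)\delta_0+\frac wK\sum_{i=1}^K\delta_{\xi_i},\qquad\nu=\mu*\Nc_1.
\]
It suffices to bound the risk averaged over $\mu$, and expectations now include this average. We may assume that
\begin{equation}\label{wlog}
\E[\Wc_p^p(\hat\nu,\nu)]\le wD^p.
\end{equation}
Realize the sample as $X_k=\xi_{I_k}$, with i.i.d.\ labels $I_k$ independent of the atoms. Let $\Uc\subset\{1,\dots,K\}$ be the set of labels that do not occur. Given $(I_k,X_k)_{k\le N}$, the atoms $\xi_i$, $i\in\Uc$, still have their original law. Also $\E|\Uc|\ge K-Nw\ge(1-w\lambda^q)K$. Set
\[
A_i=\big\{\xi_i+z\colon\langle z,U_i\rangle\ge-\eps\tau,\ |z|\le(1+\eps)\sqrt d\big\},\qquad A=\bigcup_{i\in\Uc}A_i.
\]
Since $\tau,d\to\infty$, the deterministic number $\Nc_1(A_i-\xi_i)$ tends to $1$. Hence
\begin{equation}\label{massA}
\E[\nu(A)]\ge(1-o(1))w.
\end{equation}

\vspace{2mm}
\noindent\textsc{Step II.} \emph{A given point is rarely close to $A_i$.} We claim that, for every $y\in\R^d$,
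\begin{equation}\label{point}
\P\big(y\in A_i^{(D)}\big)\ \le\ C\lambda^{-d}e^{-\eps H/4}.
\end{equation}
Let $\lambda_+=\Lambda((1+\eps)\tau)\le(1+\eps)\lambda$, and let $y^\perp$ be the component of $y$ orthogonal to $U_i$. The function
\[
f(y)=\frac1{\lambda_+}\Big(\langle y,U_i\rangle-\frac{(1+\eps)\tau}{\sqrt d}\,|y^\perp|\Big)
\]
is $1$-Lipschitz. On $A_i$ it is at least $(s-\eps-(1+\eps)^2)\tau/\lambda_+>D$. Thus $y\in A_i^{(D)}$ forces $f(y)>0$, which means that $y\ne0$ and that the angle between $y$ and $U_i$ is less than $\arcsin(1/\lambda_+)$.

For $d\ge2$, a spherical cap of angular radius $\phi\le\pi/2$ has normalized measure
\begin{equation}\label{cap}
\frac{\int_0^\phi\sin^{d-2}v\,dv}{\int_0^\pi\sin^{d-2}v\,dv}\ \le\ \frac12\sin^{d-1}\phi,
\end{equation}
by the substitution $\sin v=\sin\phi\,\sin u$. Since $\lambda_+^2\ge\lambda^2(1+2\eps H/d)\ge\lambda^2e^{\eps H/d}$, the condition on $U_i$ has probability at most $\lambda^{1-d}e^{-\eps H/4}$.

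Next, $D\le s\sqrt d$, so $y\in A_i^{(D)}$ also forces
\begin{equation}\label{radial}
\big||y|-T_i\big|\le(s+2)\sqrt d.
\end{equation}
This event is independent of $U_i$ and has probability at most $C\min(1,\sqrt d/\tau)\le C/\lambda$. Multiplying the two bounds proves \eqref{point}.

\vspace{2mm}
\noindent\textsc{Step III.} \emph{The mass available to the estimator.} By \eqref{radial}, $A^{(D)}$ is contained in the deterministic set $\Omega=\{|y|\ge s\tau-(s+2)\sqrt d\}$. We claim that
\begin{equation}\label{Omega}
\E[\hat\nu(\Omega)]\le C\lambda^{-q}.
\end{equation}
If $\tau\le2(s+2)\sqrt d$, then $\lambda\le C$ and this is trivial. Otherwise $\Omega\subset\{|y|\ge\tau/2\}$ and $\tau^2\ge d\lambda^2/2$. By \eqref{nbhd} with $r=\tau/4$, and by \eqref{wlog},
\[
\E[\hat\nu(\Omega)]\ \le\ w+\P(|Z|\ge\tau/4)+(4D/\tau)^pw\ \le\ Cw+Cd^{q/2}\tau^{-q}\ \le\ C\lambda^{-q}.
\]

\vspace{2mm}
\noindent\textsc{Step IV.} \emph{Conclusion.} Condition on $(I_k,X_k)_{k\le N}$, which determines $\hat\nu$ and $\Uc$. Integrate \eqref{point} over $\Omega$ with respect to $\hat\nu$, and sum over $i\in\Uc$. Using $K\le2\lambda^d$ and \eqref{Omega}, we get
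\[
\E\big[\hat\nu(A^{(D)})\big]\ \le\ Ce^{-\eps H/4}\,\E[\hat\nu(\Omega)]\ \le\ C\lambda^{-q}e^{-\eps H/4}\ =\ o(w).
\]
The proposition follows from this bound, \eqref{massA} and \eqref{nbhd}.
\end{proof}

\begin{proof}[Proof (Theorem \ref{T:main}, lower bound)]
Take $s=q/(q-p)$, $\eps$ small and $w=m((1+\eps)s\tau)^{-q}$. Then $w\lambda^q$ is a constant multiple of $H^{-q/2}$, and the measures in Proposition \ref{P:lower} satisfy $M_q^q(\mu)\le m$. Therefore
\[
\liminf\frac{\Rc_{N,d}}\rho\ \ge\ m\,\frac{(s-1-4\eps)^p}{(1+\eps)^{p+q}s^q},
\]
and the right-hand side tends to $\kappa m$ as $\eps\to0$.
\end{proof}

\noindent We turn to the exact constant for the empirical measure. It differs from the minimax constant because $\mu_N$ both misses the unobserved atoms and gives too much mass to the observed ones.

\begin{Theorem}\label{T:emp}
Let $1\le p<q$ and $m,\sigma>0$, and let $N\to\infty$ with $d/\log N\to\infty$. If $p\le2$, then $\Ec_{N,d}\sim2^{p/2}\,\Rc_{N,d}$. If $p>2$, then $\liminf\Ec_{N,d}/\Rc_{N,d}\ge2$.
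\end{Theorem}

\noindent The upper bound rests on the following coupling.

\begin{Lemma}\label{L:sym}
Let $p\le2$ and $1\le t\le r$. If $\mu$ is supported in $\{|x|\le r\}$, then
\[
\big\|\Wc_p^{(1)}(\mu_n,\mu)\big\|_{L^p}\ \le\ \sqrt2\,(r-t)+Cr\big(V(t)/n\big)^{\eps/(2p)}.
\]
\end{Lemma}
\begin{proof}
Let $a=t/r$ and let $I$ be uniform on $\{1,\dots,n\}$, with $I$, $Z$ and the sample independent. Put $Y=aX_I+Z$. Using fresh randomness, draw $X'$ from the conditional law of $X_I$ given $Y$ alone. Let $\nu'$ be the law of $Y'=Y+(1-a)X'$ given the sample.

The vectors $X_I$ and $X'$ are i.i.d.\ given $Y$, so $\E|X_I-X'|^2\le2r^2$. Since $X_I+Z-Y'=(1-a)(X_I-X')$, we obtain
\[
\E\big[\Wc_2^2(\mu_n*\Nc_1,\nu')\big]\le2(r-t)^2.
\]
The Markov kernel leading from $Y$ to $Y'$ does not depend on the sample. It maps the law of $Y$ to $\mu*\Nc_1$, and the law of $Y$ given the sample to $\nu'$. Kernels contract total variation, so Lemma \ref{L:TV} gives $\E[\TV(\nu',\mu*\Nc_1)]\le C(V(t)/n)^\eps$. Finally $|Y'-Z|\le r$, so Lemma \ref{L:conc} gives $\E[\Wc_p^p(\nu',\mu*\Nc_1)]\le Cr^p(V(t)/n)^{\eps/2}$. The triangle inequality completes the proof.
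\end{proof}

\begin{proof}[Proof (Theorem \ref{T:emp})]
In this regime $\lambda\to1$, $\tau^2\sim2\log N$ and $\rho\sim\tau^{p-q}$.

\vspace{2mm}
\noindent\emph{1) Upper bound for $p\le2$.} Take the radii and levels used for Theorem \ref{T:main}. Pushing $\mu$ and $\mu_N$ forward by $x\mapsto\bar x$ has expected cost $o(\rho)$. Now repeat the second part of the proof of Lemma \ref{L:est}, with the law of $\bar x+Z$ in place of $Q(x,\cdot)$ and Lemma \ref{L:sym} in place of Lemma \ref{L:ball}. Since $\Lambda(t_j)\le\lambda$, Minkowski's inequality gives
\[
\big\|\Wc_p^{(1)}(\mu_N,\mu)\big\|_{L^p}\ \le\ \sqrt2\,\lambda B^{1/p}+C\lambda\Sigma^{1/p}+o(\rho^{1/p}).
\]
By \eqref{B} and \eqref{Sigma}, letting $\eps\to0$, we get $\limsup\Ec_{N,d}/\rho\le2^{p/2}\kappa m$.

\vspace{2mm}
\noindent\emph{2) Lower bound.} Let $s=q/(q-p)$, take $\eps<(s-1)/3$, and put $w=m(s\tau)^{-q}$. By \eqref{cap} and a union bound, for large $N$ there are unit vectors $u_1,\dots,u_N$ with $|\langle u_i,u_j\rangle|\le\eps/s$ for $i\ne j$. Consider
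\[
\mu=(1-w)\delta_0+\frac wN\sum_{i=1}^N\delta_{s\tau u_i},
\]
and the sets
\begin{align*}
A_0&=\{y\colon\langle y,u_j\rangle\le(1+2\eps)\tau\text{ for all }j\},\\
A_i&=\{y\colon\langle y,u_i\rangle\ge(s-\eps)\tau,\ \langle y,u_j\rangle\le(1+2\eps)\tau\text{ for all }j\ne i\}.
\end{align*}
The standard Gaussian law centered at any atom gives the corresponding set mass at least $1-\zeta$, where
\[
\zeta=Ne^{-(1+\eps)^2\tau^2/2}+e^{-\eps^2\tau^2/2}=o(w).
\]
Let $\Delta=(s-1-3\eps)\tau$. Then $\dist(A_0,A_i)\ge\Delta$ for $i\ge1$. For distinct $i,j\ge1$, $y\in A_i$ and $y'\in A_j$, we have $\langle y-y',u_i-u_j\rangle\ge2\Delta$, and hence $|y-y'|\ge\Delta\sqrt{2/(1+\eps)}$.

Let $\Sc$ and $\Uc$ be the sets of observed and unobserved indices in $\{1,\dots,N\}$, and let $A_\Sc$ and $A_\Uc$ be the corresponding unions of the sets $A_i$. With $c=\min\{2,(2/(1+\eps))^{p/2}\}$, we have shown that
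\[
|y-y'|^p\ \ge\ \frac c2\,\Delta^p\big(\mathbf 1_{A_\Sc}(y)+\mathbf 1_{A_\Uc}(y')\big)\qquad\text{on }(A_0\cup A_\Sc)\times(A_0\cup A_\Uc).
\]
Every coupling of $\mu_N*\Nc_1$ and $\mu*\Nc_1$ gives the complement of this product mass at most $2\zeta+w|\Sc|/N$. This has mean $o(w)$, since $\E|\Sc|\le Nw$. Moreover, $(\mu_N*\Nc_1)(A_\Sc)$ and $(\mu*\Nc_1)(A_\Uc)$ both have mean at least $(1-o(1))w$. Thus $\Ec_{N,d}\ge(1-o(1))cw\Delta^p$. Letting $\eps\to0$ gives $\liminf\Ec_{N,d}/\rho\ge\min(2,2^{p/2})\kappa m$.
\end{proof}

\begin{Corollary}[Dimension-free bounds]
Let $1\le p<q$ and $m,\sigma>0$. As $N\to\infty$,
\[
\sup_{d\ge1}\Rc_{N,d}\ \sim\ \kappa\,m\,(2\sigma^2\log N)^{-(q-p)/2}.
\]
The ratio of $\sup_d\Ec_{N,d}$ to this quantity tends to $2^{p/2}$ if $p\le2$. Its limit points lie in $[2,2^p]$ if $p>2$.
\end{Corollary}
\begin{proof}
Both risks are non-decreasing in $d$ and at most $2^pm^{p/q}$. Each supremum is therefore attained, up to a factor $1+o(1)$, at some $d\ge N$. Apply Theorems \ref{T:main} and \ref{T:emp}.
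\end{proof}

\section{Critical moments and Wasserstein distance}

In this section $\alpha>0$, and no moment of order larger than $p$ is assumed. We write $\Rc^{\log}_{N,d}$ for the minimax risk in \eqref{risks} with the constraint replaced by
\begin{equation}\label{Zyg}
\int_{\R^d}|x|^p\big(\log(1+|x|)\big)^\alpha\,\mu(dx)\ \le\ m.
\end{equation}

\begin{Theorem}\label{T:Zyg}
Let $p\ge1$ and $\alpha,m,\sigma>0$. As $N\to\infty$, uniformly in $d\ge1$,
\begin{equation}\label{ZygRate}
\Rc^{\log}_{N,d}\ \sim\ m\,\max\bigg\{\Big(\frac p{\log N}\Big)^\alpha,\ N^{-\frac p{p+d}}\Big(\frac{\log N}{p+d}+\frac12\log\log N\Big)^{-\alpha}\bigg\}.
\end{equation}
\end{Theorem}

\begin{Remark}[On the role of the dimension]
If $d\sim c\log N/\log\log N$, the first term in \eqref{ZygRate} dominates for $c<p/\alpha$ and the second for $c>p/\alpha$. Below this threshold the dimension does not even affect the leading constant. The supremum of the risk over all dimensions is asymptotically $m(2/\log\log N)^\alpha$.
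\end{Remark}

\begin{proof}[Proof (Theorem \ref{T:Zyg})]
By scaling, it suffices to treat noise level $1$ and a constraint $\int G(|x|)\,d\mu\le m$, where $G(r)=r^pL(r)$ and $L\ge0$ is non-decreasing with $L(r)\sim(\log r)^\alpha$ as $r\to\infty$. Such measures satisfy $M_p(\mu)\le C$. The risk is again non-decreasing in $d$.

Define $\lambda,\tau,H$ by \eqref{param} with $q=p$, and put
\[
v=m(p/\log N)^\alpha,\qquad d_N=\lceil\log N/(\log\log N)^2\rceil.
\]
For large $N$ and $d\le d_N$, the right-hand side of \eqref{ZygRate} equals $v$. For $d\ge d_N$, \eqref{H} gives $\log H\sim\log\log N$. Since $\log\tau=\log\lambda+\frac12\log H$, the right-hand side is then asymptotic to $\max(v,v')$, where
\[
v'=m\lambda^{-p}(\log\tau)^{-\alpha}.
\]
By monotonicity in $d$, the following three steps suffice.

\vspace{2mm}
\noindent\textsc{Step I.} \emph{The upper bound $\max(v,v')$ for $d\ge d_N$.} In Lemma \ref{L:est}, take all the radii $r_j=(1+\eps)^j\le N^{(1-\eps)/p}$, $j\ge0$, and set
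\[
\lambda_j=(N/r_j^p)^{1/d},\qquad\tau_j=\sqrt{d(\lambda_j^2-1)},\qquad t_j=\min\big(r_j,(1-\eps)\tau_j\big).
\]
For large $N$ we have $\tau_j^2/\lambda_j^2\ge d(1-N^{-2\eps/d})\ge d_N/2$. Hence $t_j\ge1$ and $t_0=r_0$, and \eqref{slack} gives $V(t_j)\le Nr_j^{-p}e^{-\eps d_N/4}$. Since $w_jr_j^p\le C$ and $J\le C\log N$,
\[
\Sigma\ \le\ C\log N\,\big(e^{-\eps^2d_N/8}+N^{-\eps/2}\big)\ =\ o(v).
\]

If $r_j\le\tau$, then $\lambda_j^2\ge\lambda^2H^{-p/d}$, and so $\tau_j^2\ge\tau^2(1-p(\log H)/H)$. Consequently, for large $N$, every index with $t_j<r_j$ satisfies $r_j\ge\tau/2$. For such an index, $\Lambda(t_j)\ge(1-\eps)\lambda_j$ and
\[
\lambda_j^{-p}=h(\log r_j)(\log r_j)^\alpha,\qquad\text{where}\quad h(u)=N^{-p/d}e^{p^2u/d}u^{-\alpha}.
\]
The function $h$ is log-convex, so its maximum on $[\log(\tau/2),(\log N)/p]$ is attained at an endpoint. At the right endpoint it equals $v/m$. At the left endpoint it is at most $\lambda^{-p}H^{p^2/(2d)}(\log(\tau/2))^{-\alpha}$, which is asymptotic to $v'/m$ because $1\le H\le d$.

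For these indices and $x\in S_j$, we have $r_j^p(\log r_j)^\alpha\le(1+o(1))(1+\eps)^pG(|x|)$. For $|x|>r_J$, we have
\[
|x|^p\ \le\ \frac{G(|x|)}{L(r_J)}\ \le\ (1+o(1))(1-\eps)^{-\alpha}\,\frac vm\,G(|x|).
\]
Integrating over these disjoint regions gives $B\le(1+O(\eps)+o(1))\max(v,v')$. Apply Lemma \ref{L:est} and let $\eps\to0$.

\vspace{2mm}
\noindent\textsc{Step II.} \emph{The lower bound $v'$ for $d\ge d_N$.} Use Proposition \ref{P:lower} with $q=p$ and $w=m/G((1+\eps)s\tau)$. Its assumptions hold, because $w\lambda^p$ has order $H^{-p/2}(\log\tau)^{-\alpha}$ and $1\le\log\tau\le H^2$ for large $N$. We obtain
\[
\Rc^{\log}_{N,d}\ \ge\ (1-o(1))\,\frac{(s-1-4\eps)^p}{(1+\eps)^{2p}s^p}\;v'.
\]
Let $s\to\infty$ and $\eps\to0$.

\vspace{2mm}
\noindent\textsc{Step III.} \emph{The lower bound $v$ for $d=1$.} Here it is the scale of a distant atom that is unknown to the estimator. Fix an integer $K>(2/\eps)^p/\eps$. For $1\le k\le K$, put
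\[
R_k=(2/\eps)^kN^{1/p},\qquad w_k=m/G(R_k),\qquad\mu^k=(1-w_k)\delta_0+w_k\delta_{R_k}.
\]
Then $w_kR_k^p\sim v$ and $Nw_k\to0$. Under each $\mu^k$, the sample therefore consists of zeros with probability $1-o(1)$. Let $\hat\nu$ be the estimate produced by this sample, convolved with $\Nc_1$. We may assume $\Wc_p^p(\hat\nu,\Nc_1)\le v$, since otherwise the risk at $\delta_0$ already exceeds $v$.

The intervals $\Gamma_k=[\eps R_k,(2-\eps)R_k]$ are disjoint. Considering an optimal coupling of $\hat\nu$ and $\Nc_1$, we find
\[
\sum_{k=1}^K(\eps R_k/2)^p\big(\hat\nu(\Gamma_k)-\P(|Z|>\eps R_k/2)\big)\ \le\ v.
\]
The Gaussian tails contribute $o(v)$. By the choice of $K$, for large $N$ some $k$ satisfies $\hat\nu(\Gamma_k)\le\eps w_k$. Apply \eqref{nbhd} with $A=[(1-\eps)R_k,(1+\eps)R_k]$ and $r=(1-2\eps)R_k$, so that $A^{(r)}=\Gamma_k$. This gives
\[
\Wc_p^p(\hat\nu,\mu^k*\Nc_1)\ \ge\ (1-2\eps)^p(1-\eps-o(1))\,v.
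\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{Corollary}\label{C:classical}
Fix $d\ge1$, $p\ge1$ and $\alpha,m>0$. As $N\to\infty$, with suprema over the measures satisfying \eqref{Zyg},
\[
\inf_{\hat\mu_N}\sup_\mu\E\big[\Wc_p^p(\hat\mu_N,\mu)\big]\ \sim\ \frac{m\,p^\alpha}{(\log N)^\alpha},\qquad
\sup_\mu\E\big[\Wc_p^p(\mu_N,\mu)\big]\ \sim\ \frac{2m\,p^\alpha}{(\log N)^\alpha}.
\]
\end{Corollary}
\begin{proof}
Let $v=m(p/\log N)^\alpha$. In this proof, constants may depend on $d$.

The first lower bound follows from Theorem \ref{T:Zyg}, since $\Wc_p\ge\Wc_p^{(1)}$. For the second, take $\mu=(1-w)\delta_0+w\delta_x$, with $|x|=N^{1/p}$ and equality in \eqref{Zyg}. Then $Nw\sim v\to0$, and
\[
\E[\Wc_p^p(\mu_N,\mu)]\ =\ 2N\,\E\big[(w-\mu_N(\{x\}))_+\big]\ \ge\ 2Nw(1-w)^N\ \sim\ 2v.
\]

For the upper bounds, let $r=N^{(1-\eps)/p}$ and $F=\{|x|>r\}$, so that
\[
\int_F|x|^p\,d\mu\ \le\ (1+o(1))(1-\eps)^{-\alpha}v.
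\]
Fix $q>p$ sufficiently close to $p$, and put $a=(q-p)/q$. By \cite[Theorem 1]{FG}, every probability measure $\pi$ satisfies $\E[\Wc_p^p(\pi_n,\pi)]\le CM_q^p(\pi)n^{-a}$. If $\pi(F)=0$ and $M_p(\pi)\le C$, then $M_q^q(\pi)\le Cr^{q-p}$, whence
\begin{equation}\label{FGtrunc}
\frac nN\,\E[\Wc_p^p(\pi_n,\pi)]\ \le\ CN^{-\eps a},\qquad1\le n\le N.
\end{equation}
Replace the observations in $F$ by $0$ and take the empirical measure. By \eqref{FGtrunc} and the triangle inequality, this estimator has risk at most $(1+o(1))(1-\eps)^{-\alpha}v$. The first assertion follows.

For $\mu_N$ itself, put $\pi=\mu(\cdot\,|F^c)$, $w=\mu(F)\le Cr^{-p}$, $\hat w=\mu_N(F)$ and $\mu'=(1-\hat w)\pi+\mu_N|_F$. Conditioning on $\hat w$ and using \eqref{FGtrunc} gives $\E[\Wc_p^p(\mu_N,\mu')]=o(v)$. On the event $\{w+\hat w\le1\}$, transport $\mu'$ to $\mu$ by sending $\mu_N|_F$ to $\hat w\pi$ and $w\pi$ to $\mu|_F$, leaving the rest in place. The cost is at most $\int_F(|x|+C)^p\,d(\mu_N+\mu)$, whose mean is at most $(2+o(1))(1-\eps)^{-\alpha}v$.

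On the complementary event the cost is at most $\frac CN\sum_k(1+|X_k|^p)$. For large $N$ and each $k$, this event forces at least half of the $X_i$, $i\ne k$, to lie in $F$. The latter has probability at most $2w$ and is independent of $X_k$. The contribution to the mean is thus at most $Cw=o(v)$. We conclude by the triangle inequality, letting $\eps\to0$.
\end{proof}

\end{document}
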